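# Acyclic Control of Multi-agent Systems under Concave STL Specifications: The Worst-case Observer Radius is a Tree-Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far agents must see when cooperative Signal Temporal Logic (STL) tasks are enforced along an acyclic hierarchy. We consider fully actuated agents, disturbances with an unknown bound, and bounded funnels defined by concave predicates on a finite horizon. The feedback is memoryless and uses either true states or the estimates of $k$-hop Prescribed Performance State Observers. We prove that a hierarchy can enforce a funnel from every compact set of feasible initial conditions if and only if a static extension condition holds. In that case, an explicit barrier law with sufficiently accurate observers does so. For hierarchies of single agents, the smallest $k$ that suffices for all specifications on a given task graph is exactly the tree-length of that graph, measured in communication hops. This number is NP-hard to compute, and it can grow linearly with the size of the team while all collaborators are two hops apart. When every task edge is served by a relay chain of the same length, distance tasks alone can require about a quarter of it.

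**Index Terms**—Multi-agent systems, Signal Temporal Logic, observer-based control, acyclic task graphs, tree-length.

## I. Introduction

Large robotic teams are often organized as hierarchies. Each robot reacts to some of the robots ranked before it and ignores the others. Such a team can be analyzed one level at a time, which is especially valuable when distant states have to be estimated over a network.

Signal Temporal Logic (STL) [2] is a common language for the tasks of such teams. A useful fragment of it can be turned into funnel constraints and enforced by Prescribed Performance Control [3], [4]. Multi-agent designs that rely on acyclic task dependencies are given in [5], [6]. Zaccherini, Liu and Dimarogonas [1], [7] allow collaborators that do not communicate. Their $k$-hop Prescribed Performance State Observer (PPSO) supplies the missing states, and acyclicity lets them analyze observers and controllers in turn. They take $k$ to be at least $k_0$, the largest communication distance between two collaborators. They regard acyclicity as harmless, because the designer decides which agent owns each task. The observer is extended to directed switching networks in [8], where a working exact-state controller is taken as given.

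This paper asks *how many hops acyclicity really costs*. Suppose that a follower must stay within distance one of each of two leaders. If the leaders drift more than two apart, no input can save the task. One leader must therefore watch the other, although they share no task and may be far apart in the network. This new duty can in turn create duties higher up. In [1] the effect is excluded by Assumption 9(i), which requires an agent's own gradient to vanish only at the global maximum of its robustness. That assumption fails for the follower just described, and for the tasks in the case study of [1].

Related effects are known elsewhere. Constraint consistence of directed formations [9] concerns followers whose exact distance constraints become incompatible; see [10] for recent results on directed sensing. Distributed invariance for linear systems with known disturbance sets is treated by optimization in [11]. The closest idea is backtrack-free search in constraint satisfaction [12], [13], where induced constraints are added along an elimination ordering [14]. Our extension condition and the gluing argument in Theorem 2(i) are continuous versions of that idea. Variable elimination in barrier methods appears in [15]. Tree-length was introduced in [16].

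To the best of our knowledge, no necessary and sufficient observer radius was known for this control problem. Under the assumptions of Section II, the contributions are as follows.

- Compared to the sufficient conditions in [1], [5], [7], Theorem 1 characterizes the hierarchies that can enforce a given concave specification. Necessity holds for all locally bounded memoryless laws, even with exact states. Sufficiency is proved with the PPSO in the loop and without any condition on gradients.
- Theorems 2 and 3 show that the worst-case radius for hierarchies of single agents is a tree-length. One specification with affine predicates forces this radius for all orderings at once. Clusters of diameter $\Delta$ save at most $\Delta$ hops.
- Theorem 4 shows that, on relay networks, the distance tasks used in [1] can require about a quarter of this radius. Theorem 5 gives a bound of the same order under arbitrarily small disturbances, for single integrators with continuous relative-state feedback that must work from every feasible state.

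For example, take a ring of $n$ robots with one relay between consecutive robots. Then $k_0=2$, while the worst-case radius is $2\lceil n/3\rceil$. Equal distance bounds already require $k\ge n/2$.

## II. Preliminaries and Problem Setting

**Notation:** The agents are $\mathcal V=\{1,\dots,N\}$. For $S\subseteq\mathcal V$, the vector $x_S$ stacks the states of the agents in $S$. The space of such vectors is $\mathbb R^S$, and $\pi_S$ is the projection onto it. A function on $\mathbb R^S$ is applied to longer vectors by restriction. A graph is *chordal* if its vertices can be ordered so that the earlier neighbors of each vertex form a clique.

### A. Multi-agent system

On a horizon $[0,T]$ with $T>0$, agent $i$ evolves as
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i(x,t).\tag{1}$$

**Assumption 1.** The maps $f_i$ and $g_i$ are locally Lipschitz, and $g_ig_i^\top\succ0$ everywhere. Each $w_i$ is continuous and bounded, with an unknown bound. The communication graph is fixed, undirected and connected, and agents can forward their neighbors' states by one hop.

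This is the model of [1]. We write $D_{ij}$ for the distance in the communication graph.

### B. Specifications

Let $\mathcal G$ be an undirected *task graph* on $\mathcal V$. It records who collaborates, without fixing who owns a task. A *specification on $\mathcal G$* is a finite family of functions
$$h_c(t,x)=\varphi_c(x)-b_c(t).$$
Each predicate function $\varphi_c$ is concave and $\mathcal C^2$, and depends only on the agents of one clique of $\mathcal G$. Each $b_c$ is $\mathcal C^1$. The *margin* and the *funnel* are
$$m(t,x)=\min_c h_c(t,x),\qquad \Omega=\{(t,x): t\in[0,T],\ m(t,x)>0\}.$$

**Assumption 2.** The funnel $\Omega$ is bounded, and each section $\Omega(t)$ is nonempty.

As in [1], [4], an always, eventually or eventually-always formula over a conjunction of predicates holds along every trajectory in $\Omega$, provided that $b_c\ge0$ on its time window. A specification is *static* if all $b_c$ vanish. Staying in $\Omega$ is then the same as satisfying $G_{[0,T]}\bigwedge_c(\varphi_c\ge0)$ with positive robustness. All our lower bounds on the radius use static specifications.

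### C. Observers

We recall the PPSO of [1] for one coordinate $x_j$ of an agent $j$. Let $\hat x$ stack the estimates held by the agents at distance $2,\dots,k$ from $j$. Their locally computed disagreements form the vector $\xi=M(\hat x-x_j\mathbf 1)$, where $M\succ0$ [1, Lemma 5]. Given positive $\mathcal C^1$ functions $\rho_a(t)$, put $\Gamma=\mathrm{diag}(\rho_a)$ and $e=\Gamma^{-1}\xi$. The observer is
$$\dot{\hat x}=-\Gamma^{-1}J\chi,\qquad \chi_a=\ln\frac{1+e_a}{1-e_a},\qquad J=\mathrm{diag}\Big(\frac{2}{1-e_a^2}\Big).\tag{2}$$

An observer state is *admissible* if $\|e\|_\infty<1$. The observers have *accuracy* $\delta$ if each of them satisfies $\sum_b|(M^{-1})_{ab}|\rho_b(t)\le\delta$ for all $a$ and $t$. Admissible estimates then have errors smaller than $\delta$. Any accuracy can be obtained by scaling the $\rho_a$.

We need the following form of [1, Theorem 1].

**Lemma 1.** If $\dot x_j$ is bounded along an admissible solution of (2), then $e$ stays in a compact subset of the open unit cube, and $\dot{\hat x}$ is bounded.

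*Proof:* We have $\frac{d}{dt}\frac12\|\chi\|^2=-\dot{\hat x}^\top M\dot{\hat x}+\dot{\hat x}^\top(M\mathbf 1\dot x_j+\dot\Gamma e)$. This is bounded above because $M\succ0$. Hence $\chi$ is bounded on the finite horizon. ∎

### D. Hierarchies and controllers

**Definition 1.** A *hierarchy* $\mathcal H$ is an ordered partition of $\mathcal V$ into clusters $C_1,\dots,C_{N'}$, together with *views* $V_l$ such that
$$C_l\subseteq V_l\subseteq P_l:=C_1\cup\dots\cup C_l .$$
We set $P_0=\emptyset$. The *radius* of $\mathcal H$ is $k(\mathcal H)=\max_l\max_{j\in V_l}\min_{i\in C_l}D_{ij}$. The largest distance $D_{ij}$ within a cluster is denoted by $\Delta(\mathcal H)$. The hierarchy is *simple* if every cluster is a single agent.

Cluster $l$ holds a vector $\hat y_l\in\mathbb R^{V_l}$, whose $j$-th entry is supplied by a fixed member nearest to $j$. The entry is $x_j$ if that member is within one hop of $j$. Otherwise it is that member's PPSO estimate, with $k\ge k(\mathcal H)$.

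**Definition 2.** An *observer-based controller* on $\mathcal H$ consists of the observer funnels and of laws $u_{C_l}=\kappa_l(t,\hat y_l)$. Each $\kappa_l$ is defined and locally bounded on a relatively open set $\mathcal U_l\subseteq[0,T]\times\mathbb R^{V_l}$. An *exact-state controller* is defined in the same way, with $\hat y_l=x_{V_l}$.

Solutions are locally absolutely continuous. By definition, they keep the observer states admissible and satisfy $(t,\hat y_l)\in\mathcal U_l$.

**Remark 1.** If no two collaborators are communication neighbors, the law of [1] is a controller on a simple hierarchy. Larger clusters are modelled here by letting their members pool one value for each observed agent.

### E. Problem statement

A controller *enforces* a specification from $Q\subseteq\Omega$ if the following holds for every $(t_0,x^0)\in Q$, every admissible initial observer state and every disturbance. A solution exists, and every maximal solution is defined on $[t_0,T]$ and stays in $\Omega$.

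A hierarchy *supports* the specification if, for every compact $Q\subset\Omega$, some observer-based controller on it enforces the specification from $Q$.

**Problem 1.** Under Assumptions 1 and 2, characterize the hierarchies that support a given specification. Then find the least $k$ such that every specification on $\mathcal G$ is supported by a simple hierarchy of radius at most $k$.

Section III introduces the extension condition, and Section IV proves that it solves the first part of the problem. Section V solves the second part. Section VI treats distance tasks, Section VII gives examples, and Section VIII concludes.

## III. Partial Margins and the Extension Condition

For $S\subseteq\mathcal V$ and $y\in\mathbb R^S$, let
$$m_S(t,y)=\max\{m(t,x):x_S=y\}.$$
We call $y$ *feasible* at time $t$ if $m_S(t,y)>0$, that is, if $y\in\pi_S\Omega(t)$. Note that $m_S\ge m_{S'}$ when $S\subseteq S'$.

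Fix $R$ such that $\|x\|_\infty\le R$ on $\Omega$. Let $L>0$ be a common Lipschitz constant of the $\varphi_c$, in the maximum norm, on $\{\|x\|_\infty\le R+1\}$.

**Lemma 2.** The maximum above is attained, and $m_S$ is continuous in $(t,y)$ and concave in $y$. If $m_S(t,y)>0$ and $\|y'-y\|_\infty\le\delta\le1$, then
$$m_S(t,y')\ge m_S(t,y)-L\delta.\tag{3}$$

*Proof:* The concave function $m(t,\cdot)$ has a nonempty bounded superlevel set, so all its superlevel sets are compact [19, Cor. 8.7.1]. This gives attainment. Partial maximization preserves concavity, and finite concave functions are continuous. Joint continuity follows from $|m_S(t,y)-m_S(t',y)|\le\max_c|b_c(t)-b_c(t')|$. For (3), replace $y$ by $y'$ in a maximizer. ∎

**Definition 3.** A hierarchy satisfies the *extension condition* for a specification if, for all $l$, $t$ and $z\in\mathbb R^{P_l}$,
$$m_{V_q}(t,z)>0\ \text{ for all } q\le l\quad\Longrightarrow\quad m_{P_l}(t,z)>0.\tag{E}$$

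In words, whenever the first $l$ clusters leave no room for the others, one of them can see it. If none can, a constant disturbance defeats every controller.

**Lemma 3.** Let $t_0<T$, and let $K\subseteq\Omega(t_0)$ be open and convex. Suppose that $z\in\mathbb R^{P_l}$ satisfies $m_{P_l}(t_0,z)<0$, and that $z_{V_q}\in\pi_{V_q}K$ for all $q\le l$. Then no controller on $\mathcal H$, of either kind, enforces the specification from $\{t_0\}\times K$.

*Proof:* Suppose that one does. Stack the normalized disagreements of all observers in a vector $e$, which ranges over an open cube $\mathcal E$. Then $\hat y_q=x_{V_q}+E_q(t)e$ for a continuous matrix $E_q$, which is zero in the exact-state case. Solutions exist from all the initial conditions considered, so
$$\{t_0\}\times\big(\pi_{V_q}K+E_q(t_0)\mathcal E\big)\subseteq\mathcal U_q .$$
Since $\pi_{V_q}K$ is open, the left side is unchanged if $\mathcal E$ is replaced by its closure $\overline{\mathcal E}$.

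Fix $a\in K$, and let $\Sigma$ be the segment from $a_{P_l}$ to $z$. By convexity, $\pi_{V_q}\Sigma\subseteq\pi_{V_q}K$ for $q\le l$. Hence $\kappa_q$ is bounded near the compact set $\{t_0\}\times(\pi_{V_q}\Sigma+E_q(t_0)\overline{\mathcal E})$. It follows that there are $r,\beta>0$ such that
$$\|f_i+g_iu_i\|_\infty\le\beta\qquad\text{for all } i\in P_l$$
whenever $t_0\le t\le t_0+r$ and $x_{P_l}$ is within $r$ of $\Sigma$. This holds for every admissible observer state.

Start from $a$ and apply the constant disturbance $w_{P_l}=(z-a_{P_l})/\tau$, where $0<\tau<\min\{r,\,r/\beta,\,T-t_0\}$. While $x_{P_l}$ stays within $r$ of $\Sigma$, it deviates from $a_{P_l}+(t-t_0)w_{P_l}$ by at most $\beta(t-t_0)$. It therefore stays there until $t_0+\tau$, and at that time it is within $\beta\tau$ of $z$. For small $\tau$, continuity gives $m\le m_{P_l}<0$ at time $t_0+\tau$. This is a contradiction. ∎

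The next lemma reduces clusters to single agents.

**Lemma 4.** If $\mathcal H$ satisfies (E), then so does a simple hierarchy of radius at most $k(\mathcal H)+\Delta(\mathcal H)$.

*Proof:* Order the agents cluster by cluster. Give $i\in C_l$ the view $V_l\cap P(i)$, where $P(i)$ consists of $i$ and all earlier agents. The bound on the radius follows from the triangle inequality.

Suppose that $z\in\mathbb R^{P(i)}$ is feasible on the new views of all agents in $P(i)$. These views include $V_1,\dots,V_{l-1}$. Choose $a\in\Omega(t)$ that agrees with $z$ on $V_l\cap P(i)$, and extend $z$ to $P_l$ with the entries of $a$. The extension agrees with $a$ on $V_l$, so it is feasible by (E). ∎

## IV. Observer-based Controller Design

Each cluster completes its view with the most favourable values of the states that it does not see. It then applies a centralized barrier law to the completed state. Earlier clusters keep larger margins, which absorb the estimation errors of later ones.

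Given thresholds $\varepsilon_1\ge\dots\ge\varepsilon_{N'}>0$, define on $\{m>\varepsilon_l\}$ the barrier
$$B_l(t,x)=\tfrac12\|x\|^2+\sum_c\frac1{h_c(t,x)-\varepsilon_l}.$$
Let $\mathcal U_l=\{(t,y):m_{V_l}(t,y)>\varepsilon_l\}$. For $(t,y)\in\mathcal U_l$, let $z^l(t,y)$ minimize $B_l(t,\cdot)$ subject to $x_{V_l}=y$, and let $W_l(t,y)$ be the minimum value. The control law is
$$u_i=-g_i(x_i)^\top\nabla_{x_i}B_l\big(t,z^l(t,\hat y_l)\big),\qquad i\in C_l.\tag{4}$$
It requires knowledge of the specification and the solution of a convex program. It uses neither $f_i$ nor a bound on $w_i$.

The function $B_l(t,\cdot)$ has Hessian at least $I$ and tends to infinity at the boundary of its bounded convex domain. Hence $z^l$ exists and is unique, and it is $\mathcal C^1$ by the implicit function theorem. At $z^l$, the partial gradients of $B_l$ outside $V_l$ vanish. The derivatives of $W_l$ therefore equal the corresponding partial derivatives of $B_l$ at $z^l$.

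**Proposition 1.** Let the observers have accuracy $\delta\in(0,1]$, and put $\theta=L\delta$. Let $\varepsilon_{N'+1}\ge0$, and suppose that, for all $(t,x)$ and $l=1,\dots,N'+1$,
$$m_{V_q}(t,x)\ge\varepsilon_q-\theta\ \text{ for all } q<l\quad\Longrightarrow\quad m_{P_{l-1}}(t,x)\ge\varepsilon_l+2\theta.\tag{5}$$
Then (4) enforces the specification from $\{m\ge\varepsilon_1+2\theta\}$, with bounded inputs. The same holds with exact states.

*Proof:* The proof has three steps. The exact-state case is obtained by setting all estimation errors to zero.

**Step A (every cluster has room).** By (3), $m_{V_l}(t_0,\hat y_l)\ge\varepsilon_1+\theta$, so the initial condition lies in the domain of the closed loop. The vector field is continuous there, so solutions exist. Consider a maximal solution, defined on an interval $\mathcal I$.

On $\mathcal I$ we have $m_{V_q}(t,\hat y_q)>\varepsilon_q$, and (3) gives $m_{V_q}(t,x)>\varepsilon_q-\theta$. Thus the conclusion of (5) holds for every $l$. For $l=N'+1$, it shows that the solution stays in $\Omega$.

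For $l\le N'$, put $O_l=V_l\setminus C_l$. Since $O_l\subseteq P_{l-1}$, another use of (3) gives $m_{O_l}(t,\hat y_l)\ge\varepsilon_l+\theta$. So for each $t\in\mathcal I$ there is $z^\circ\in\Omega(t)$ that agrees with $\hat y_l$ on $O_l$ and satisfies
$$h_c(t,z^\circ)\ge\varepsilon_l+\theta\quad\text{for all } c.\tag{6}$$

**Step B (a cluster's own gradient dominates).** Put $z=z^l(t,\hat y_l)$ and
$$s_c=h_c(t,z)-\varepsilon_l,\qquad \mu=\sum_cs_c^{-2},\qquad \gamma=\nabla_{x_{C_l}}B_l(t,z).$$
Below, $\beta_1,\beta_2,\dots$ are positive constants independent of $t$.

The gradient $\nabla B_l(t,z)$ vanishes outside $V_l$, and $z^\circ-z$ vanishes on $O_l$. Concavity, (6) and the boundedness of $\Omega$ therefore give
$$-\gamma^\top(z^\circ-z)_{C_l}=\sum_c\frac{\nabla\varphi_c(z)^\top(z^\circ-z)}{s_c^2}-z^\top(z^\circ-z)\ge\sum_c\frac{\theta-s_c}{s_c^2}-\beta_1 .$$
Since $s^{-1}\le\frac\theta2s^{-2}+\frac1{2\theta}$, the right side is at least $\theta\mu/2-\beta_2$. Hence
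$$\mu\le\beta_3(1+\|\gamma\|).\tag{7}$$

**Step C (induction along the hierarchy).** Suppose that the velocities of the agents in $P_{l-1}$ are bounded on $\mathcal I$. This is vacuous for $l=1$. By Lemma 1, the entries of $\dot{\hat y}_l$ indexed by $O_l$ are bounded.

All first derivatives of $B_l$ at $(t,z)$ are bounded by a multiple of $1+\mu$. Moreover, $g_ig_i^\top$ is uniformly positive definite on $\Omega$. By (1), (4) and (7),
$$\frac d{dt}W_l(t,\hat y_l)\le\beta_4(1+\|\gamma\|)-\beta_5\|\gamma\|^2\le\beta_6 .$$
Thus $W_l$ is bounded on $\mathcal I$, and the numbers $s_c\ge1/W_l$ are bounded away from zero. It follows that $(t,\hat y_l)$ stays in a compact subset of $\mathcal U_l$, and that the inputs and velocities of $C_l$ are bounded. This completes the induction.

Lemma 1 now applies to every observer. The solution stays in a compact subset of the domain of the closed loop, so $\mathcal I=[t_0,T]$. ∎

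**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent for a hierarchy $\mathcal H$ and a specification:

1. $\mathcal H$ satisfies (E).
2. $\mathcal H$ supports the specification.
3. For every compact $Q\subset\Omega$, some exact-state controller on $\mathcal H$ enforces the specification from $Q$.

*Proof:* Assume (E) and fix $Q$. Choose $\varepsilon_1>0$ such that $2\varepsilon_1\le m$ on $Q$ and $2\varepsilon_1\le m_\emptyset(t)$ on $[0,T]$. Given $\varepsilon_1,\dots,\varepsilon_l$, consider the set
$$\{(t,z)\in[0,T]\times\mathbb R^{P_l}: m_{V_q}(t,z)\ge\varepsilon_q/2\text{ for all }q\le l\}.$$
It is compact, because the views cover $P_l$. By (E), $m_{P_l}\ge2\varepsilon_{l+1}$ on this set for some $\varepsilon_{l+1}\in(0,\varepsilon_l]$. Continue up to $\varepsilon_{N'+1}$, and choose $\delta\in(0,1]$ with $L\delta\le\varepsilon_{N'+1}/2$. Then (5) holds and $Q\subseteq\{m\ge\varepsilon_1+2\theta\}$. Proposition 1 gives statements 2 and 3.

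Conversely, let (E) fail at $(l,t,z)$, and take $a\in\Omega(t)$. Replace $z$ by $z+s(z-a_{P_l})$ with a small $s>0$. The views remain feasible, and concavity gives $m_{P_l}(t,z)<0$. By continuity we may assume $t<T$. Apply Lemma 3 with $K=\{x:m(t,x)>\varepsilon\}$, where $0<\varepsilon<\min_{q\le l}m_{V_q}(t,z)$. Statements 2 and 3 then fail for $Q=\{t\}\times\overline K$. ∎

## V. The Worst-case Observer Radius

### A. Hierarchies that support every specification

**Definition 4.** An agent $j\in P_{l-1}$ is a *parent* of cluster $l$ if some path of $\mathcal G$ joins $j$ to $C_l$ and has no inner vertex in $P_l$. A hierarchy is *complete* if every view contains the parents of its cluster.

**Theorem 2.** Let $\mathcal G$ be any task graph.

(i) A complete hierarchy supports every specification on $\mathcal G$ that satisfies Assumption 2. More precisely, let the observers have accuracy $\delta\le1$, and put $m^\ast=(3N'+2)L\delta$. If $m_\emptyset(t)\ge m^\ast$ on $[0,T]$, then (4) with $\varepsilon_l=3(N'+1-l)L\delta$ enforces the specification from $\{m\ge m^\ast\}$.

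(ii) There is one static specification on $\mathcal G$, satisfying Assumption 2, that no incomplete hierarchy supports. Its predicates are affine and involve at most two agents each.

*Proof:* **Step A (gluing).** We claim that a complete hierarchy satisfies
$$m_{P_l}=\min\{m_{P_{l-1}},\,m_{V_l}\}.\tag{8}$$
The inequality $\le$ is clear. For the converse, fix $(t,z)$. Let $a$ and $a'$ attain $m_{P_{l-1}}(t,z)$ and $m_{V_l}(t,z)$, respectively. Let $Y$ be the union of the components of $\mathcal G-P_{l-1}$ that meet $C_l$. Define $x=a'$ on $Y$ and $x=a$ elsewhere. Then $x$ agrees with $z$ on $P_l$.

Every neighbor of $Y$ outside $Y$ is a parent of cluster $l$. It therefore lies in $V_l\cap P_{l-1}$, where $a$ and $a'$ agree. Hence $x=a'$ on every clique that meets $Y$, and $x=a$ on every other clique. This gives $m(t,x)\ge\min\{m(t,a),m(t,a')\}$ and proves (8).

By induction, $m_{P_l}=\min_{q\le l}m_{V_q}$. This implies (E), and it implies (5) for the stated thresholds. Part (i) follows from Theorem 1 and Proposition 1.

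**Step B (the hard specification).** We write the construction for scalar states. In higher dimensions, use the first coordinates, and impose only the box constraint below on the others.

List all paths of $\mathcal G$ with at least one edge as $\Pi_1,\dots,\Pi_\nu$. Fix $\alpha\in(0,1)$ and put $\lambda=3N/\alpha$. For each $s$ and each ordered pair $(p,p')$ of consecutive agents of $\Pi_s$, impose
$$x_{p'}-x_p<\lambda^s+\lambda^{-s}x_p .\tag{9}$$
Impose also $|x_p|<3\lambda^{2\nu}/\alpha$ for every agent $p$. Near the level $\lambda^{2s}$, the constraints of $\Pi_s$ are much tighter than those of all other paths.

Let $K$ be the set of states with all $x_p>0$ that satisfy all these inequalities with their right sides multiplied by $\alpha$. It is open and convex, and its closure is a compact subset of $\Omega(0)$.

**Step C (a missing parent).** Suppose that $j\notin V_l$ is a parent of cluster $l$. Let $\Pi_s$ join $j$ to some $i\in C_l$, with no inner vertex in $P_l$. Put
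$$\sigma=\lambda^{2s},\qquad \zeta=3N\lambda^s=\alpha\lambda^{s+1}\le\sigma .$$
Let $a$ place every agent at $\sigma$. Let $a'$ place the agents of $\Pi_s$ at $\sigma+\zeta$ and all others at $\sigma$.

Clearly $a\in K$. At $a'$, the constraints (9) with index $s$ have left side zero. Those with index $s'\ne s$ have left side at most $\zeta$ and right side at least $\lambda^{s'}+\lambda^{2s-s'}>\lambda^{s+1}$. Hence $a'\in K$.

Define $z\in\mathbb R^{P_l}$ by $z_j=\sigma+\zeta$ and $z_p=\sigma$ for $p\ne j$. It agrees with $a'$ on $P_{l-1}$ and with $a$ on $V_l$. Thus $z_{V_q}\in\pi_{V_q}K$ for all $q\le l$.

Suppose that $z$ had a completion with $m\ge0$. Follow $\Pi_s$ from $i$, where the value is $\sigma$. While the value is at most $2\sigma$, (9) lets it rise by at most $3\lambda^s$ per edge. The path has fewer than $N$ edges, so the value stays below $\sigma+\zeta$. This contradicts $z_j=\sigma+\zeta$.

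Therefore $m_{P_l}(0,z)<0$. By Lemma 3, no controller enforces the specification from $\{0\}\times\overline K$. ∎

**Remark 2.** The number $\alpha$ is arbitrary. An incomplete hierarchy can thus fail even if it only has to handle initial states that use one percent of every tolerance.

### B. Tree-length

Define
$$\mathrm{tl}_D(\mathcal G)=\min_{H}\ \max_{\{i,j\}\in H}D_{ij},$$
where $H$ ranges over the chordal graphs on $\mathcal V$ that contain $\mathcal G$. When $D$ is the distance of $\mathcal G$ itself, this is the *tree-length* $\mathrm{tl}(\mathcal G)$ of [16]. Equivalently, it is the least possible maximum diameter of a bag in a tree-decomposition.

**Theorem 3.** Under Assumptions 1 and 2, the least $k$ such that every specification on $\mathcal G$ is supported by a simple hierarchy of radius at most $k$ is
$$k=\mathrm{tl}_D(\mathcal G).$$
A single simple hierarchy of this radius supports all of them. Moreover, every hierarchy that supports the specification of Theorem 2(ii) satisfies $k(\mathcal H)+\Delta(\mathcal H)\ge\mathrm{tl}_D(\mathcal G)$.

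*Proof:* We use the elimination argument of [14]. Let $H$ attain the minimum, and order the agents so that the earlier $H$-neighbors of each agent form a clique. Let each agent's view consist of itself and these neighbors. The radius is $\mathrm{tl}_D(\mathcal G)$.

Take a path from a parent $j$ to an agent $i$ whose inner vertices come after $i$. The two path neighbors of its latest inner vertex are adjacent in $H$, so that vertex can be skipped. Repeating this shows that $\{i,j\}\in H$. The hierarchy is therefore complete, and Theorem 2(i) applies.

Conversely, a simple hierarchy that supports the hard specification is complete. Let $H$ join each agent to its parents. Then $H$ contains $\mathcal G$. If $j$ and $j'$ are parents of $i$, with $j$ before $j'$, then a walk through $i$ and later agents joins them. Hence $j$ is a parent of $j'$, and $H$ is chordal. Each edge of $H$ joins an agent to a member of its view, so the radius is at least $\mathrm{tl}_D(\mathcal G)$.

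The last claim follows from Theorem 1 and Lemma 4. ∎

**Remark 3.** The choice $k=k_0$ thus suffices for all specifications exactly when some chordal graph lies between $\mathcal G$ and the $k_0$-th power of the communication graph. Deciding whether a graph has tree-length at most $k$ is NP-complete for every fixed $k\ge2$ [17]. The worst-case radius is therefore NP-hard to compute, even when the two graphs coincide. The same proof shows that the worst-case number of other agents that some agent must observe is the treewidth of $\mathcal G$.

**Remark 4.** With exact states and the single cluster $\mathcal V$, the input (4) of each agent depends only on itself and its neighbors in $\mathcal G$. Mutual dependence then needs only $k_0$ hops. For exact states, the gap between $k_0$ and $\mathrm{tl}_D(\mathcal G)$ is due to acyclicity alone.

## VI. Distance Tasks

The hard specification may have exponentially many predicates. We now show that one distance predicate per task edge can be nearly as demanding.

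Let $G$ be a connected graph with distance $d_G$. Its *relay network* is the communication graph obtained by replacing each edge of $G$ by a path of $k_0$ links. The task graph is $G$, with the relays as isolated vertices. Then $D=k_0d_G$ on the vertices of $G$, and the worst-case radius is $k_0\,\mathrm{tl}(G)$. In this section, all agents move in $\mathbb R^d$ and $\mathrm{tl}(G)\ge4$.

We use a theorem of Berger and Seymour [18, Thm. 1.5]. It provides a cycle $Z$ of $G$ and a set $F$ of at least $\mathrm{tl}(G)-1$ of its edges with the following property. For any vertices $p,p'$ of $Z$, one of the two arcs between them contains at most $d_G(p,p')$ edges of $F$.

Give weight $1$ to the edges of $F$ and weight $1/(4|Z|)$ to the other edges of $Z$. Write $r(A)$ for the weight of an arc $A$, and put $\Lambda=r(Z)\ge|F|\ge3$. The weighted distance $d_r$ on $Z$ satisfies
$$d_r(p,p')<d_G(p,p')+\tfrac14.\tag{10}$$
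Give weight $\Lambda$ to all remaining edges of $G$. With $r_{pp'}$ denoting the weight of an edge, the tasks are
$$\|x_p-x_{p'}\|^2<r_{pp'}^2,\qquad \{p,p'\}\in G.\tag{11}$$

Fix a simple hierarchy, and write $V_i$ for the view of agent $i$. A *gap* is an arc of $Z$ with distinct ends whose inner vertices come after both ends.

**Lemma 5.** For each $\omega\in(1,\Lambda]$, there is a gap $A$ with $\omega/2\le r(A)<\omega$.

*Proof:* Cut $Z$ at its earliest agent. Repeatedly split the current arc at its earliest inner vertex and keep the heavier part. Each arc so obtained is a gap with at least half the previous weight. The process ends with an edge, of weight at most one. Take the first arc of weight less than $\omega$. ∎

**Lemma 6.** Let $A$ be a gap with earlier end $j$, later end $i$ and complementary arc $A'$. Let $P$ consist of $i$ and all earlier agents. Let $\phi:\mathcal V\to[0,r(A)]$ satisfy $\phi(j)=0$ and $\phi(i)=r(A)$. Assume that $\phi$ changes along each edge of $A'$ by less than its weight. For a unit vector $v$, put $z=(\phi(p)v)_{p\in P}$.

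Then $z$ does not extend to a state satisfying (11). Its restriction to any $S\subseteq P$ that omits $i$ or $j$ does, with all $\|x_p\|<\Lambda$.

*Proof:* The tasks along $A$ force $\|x_i-x_j\|<r(A)$, which proves the first claim.

For the second, note that $S\cap Z\subseteq A'$. Interpolate $\phi$ linearly in weight between cyclically consecutive points of $S\cap Z$. If there are fewer than two such points, use a constant on $Z$. The slope is less than one on the arcs inside $A'$. The remaining arc strictly contains $A$, so its slope is less than one too. Place all unassigned agents at the origin. The edges outside $Z$ impose no restriction, because $r(A)<\Lambda$. ∎

**Theorem 4.** On the relay network of $G$, consider the static specification formed by (11) and the bounds $\|x_p\|^2<\Lambda^2$, $p\in\mathcal V$. Every hierarchy that supports it satisfies
$$k(\mathcal H)+\Delta(\mathcal H)\ \ge\ k_0\,\frac{|F|}{4}\ \ge\ k_0\,\frac{\mathrm{tl}(G)-1}{4}.$$

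*Proof:* By Theorem 1 and Lemma 4, it suffices to treat a simple hierarchy that satisfies (E). Lemma 5 gives a gap with $\Lambda/4\le r(A)<\Lambda/2$. Let $\phi$ increase linearly from $0$ to $r(A)$ along $A'$, and set it to zero elsewhere. Its slope is $r(A)/r(A')<1$, so Lemma 6 applies.

No agent before $i$ sees $i$. If $j\notin V_i$, then $z$ would be feasible on every view up to that of $i$, and (E) would fail. Hence $j\in V_i$. By (10), $4d_G(i,j)>\Lambda-1\ge|F|-1$. Since $4d_G(i,j)$ is an integer, it is at least $|F|$. ∎

The lower bounds so far use the fact that the disturbance bound is unknown. With a known bound and absolute positions, all agents could simply be steered to a feasible configuration agreed in advance. With relative measurements, however, arbitrarily small disturbances suffice.

**Theorem 5.** On the relay network of $G$, let $\dot x_p=u_p+w_p$, and let a simple hierarchy have radius $k\le k_0(\mathrm{tl}(G)-4)/10$. Suppose that each $u_p$ is a function of $t$ and of the exact relative states $(x_{p'}-x_p)_{p'\in V_p}$. Suppose that this function is continuous near every $(0,y)$ with $y$ arising from a state that satisfies (11).

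Then, for every $\bar w>0$, there are an initial state satisfying (11) and a constant disturbance of norm $\bar w$ for which no solution satisfies (11) on all of $[0,T]$.

*Proof:* The hypothesis gives $k/k_0+1/4\le\Lambda/10$. By Lemma 5, there is a gap with $\Lambda/5\le r(A)<2\Lambda/5$. Let $j$, $i$, $A'$ and $P$ be as in Lemma 6. By (10), $D_{ij}>2k$, so $V_i$ and $V_j$ are disjoint.

Both views avoid the inner vertices of $A$. By (10), their points on $Z$ lie in $A'$, at weight less than $\Lambda/10$ from $i$ and from $j$, respectively. The subarc $A''$ of $A'$ from the last point of $V_j$ to the first point of $V_i$ therefore has weight greater than $2\Lambda/5>r(A)$.

Define $\phi$ as follows.

- On $V_i$, and on the part of $A'$ between $A''$ and $i$, put $\phi=r(A)$.
- Along $A$ and along $A''$, let $\phi$ increase linearly from $0$ to $r(A)$ towards $i$.
- Put $\phi=0$ elsewhere. In particular, $\phi=0$ on $V_j$.

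In any state $(\phi(p)v)_p$, agents $i$ and $j$ measure only zero relative states. Their inputs at time zero are then vectors $u_i^0$ and $u_j^0$ that do not depend on $v$. Choose a unit vector $v$ with $v^\top(u_i^0-u_j^0)\ge0$. Apply the disturbance $w_i=\bar wv$ to agent $i$ alone.

Every view of an agent in $P$ omits $i$ or $j$. By Lemma 6, the closed-loop vector field of $P$, which does not depend on later agents, is continuous near $(0,z)$. Hence there is $\tau\in(0,T]$ such that every solution with $x_P(0)$ close enough to $z$ satisfies $v^\top(\dot x_i-\dot x_j)\ge\bar w/2$ on $[0,\tau]$.

For small $\eta>0$, the initial state $((1-\eta)\phi(p)v)_p$ satisfies (11). Any solution from it that exists up to time $\tau$ has
$$\|x_i(\tau)-x_j(\tau)\|\ge(1-\eta)r(A)+\bar w\tau/2>r(A).$$
Some task along $A$ is then violated. ∎

## VII. Case Study

The examples below are analytical and do not rely on simulation.

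**The sixteen robots of [1, Sec. VI].** Take the planar positions as states, and regard the predicates of that study as a static specification. Its clusters, with leaders first, are
$$\{14,15,16\},\quad\{5,9,10,11,12,13\},\quad\{6\},\quad\{1,2,3,4\},\quad\{7,8\}.$$
Outside themselves, they use the states of $\emptyset$, $\{14,16\}$, $\{10\}$, $\{5,6\}$ and $\{6\}$, respectively.

Put $o=(-1.175,-1.618)$ and $v=(0,1)$. Consider two states in which robot 1 is at $(0,2)$ and every robot not mentioned is at $o$:

- In the first, $x_2=o+v$, $x_9=o+4v$ and $x_5=o+9v$.
- In the second, $x_6=o-8v$.

Both satisfy all predicates strictly. Now take the first two clusters from the first state, and robot 6 from the second. The first three views are feasible, but $\|x_5-x_6\|=17$. Robot 2 must be within $\sqrt{70.05}<8.37$ of both robots, so (E) fails.

By Theorem 1, this hierarchy does not support the specification, however accurate the observers are. This does not conflict with the simulation in [1], which uses particular funnels and a disturbance of fixed size.

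The only missing parent is robot 5, which reaches robot 6 along the task path $5,2,6$. Adding robot 5 to the view of robot 6 makes the hierarchy complete. The two are communication neighbors, so $k=3$ still suffices.

**Rings.** A ring of $n$ robots has tree-length $\lceil n/3\rceil$ [16]. Its relay network therefore has worst-case radius $k_0\lceil n/3\rceil$. For every $n\ge3$, the proof of Theorem 4 applies with $F$ equal to the whole ring. Unit distance bounds in a workspace of radius $n$ thus require $k\ge k_0n/4$ for simple hierarchies.

**Grids.** Give all edges of an $n\times n$ grid the same distance bound, and give all agents the same ball as workspace. Order the robots row by row, and let each see its earlier grid neighbors. Put the relays last, each seeing only itself.

If the views along an initial part of this order are feasible, then all predicates within that part hold. The next robot can be placed at the position of its diagonal predecessor, or of its only earlier neighbor. Repeating this proves (E), so radius $k_0$ suffices.

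The grid has tree-length at least $n-1$ [16]. By Theorem 4, for $n\ge5$, suitable unequal bounds on the same edges require $k\ge k_0(n-2)/4$ for simple hierarchies. The radius needed for a given specification thus depends on its tolerances as well as on the two graphs.

## VIII. Conclusions

For fully actuated agents with an unknown disturbance bound, we characterized the acyclic hierarchies on which memoryless feedback can enforce a concave specification. We also gave a PPSO-based law that works on all of them when the observers are accurate enough. For hierarchies of single agents, the worst-case observer radius is the tree-length of the task graph in the communication metric.

Several questions remain open. We do not know whether the factor $3N'+2$ in Theorem 2 must grow with the number of clusters, nor the best constants in Theorems 4 and 5. The lower bounds do not cover laws that use additional memory or the internal signals of the observers.
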